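# The algebraic complexity of the exact splitting step for subspace segmentation

Claude

*Autonomous unpublished manuscript*

**Abstract**
Splitting methods for subspace segmentation linearize the subproblem $\min_Z \mu\|Z\|_*+\frac12\|AZ-B\|_F^2$, because no formula for its minimizer is known. We ask how large an eigenvalue problem such a formula would need. We first rewrite the subproblem as a critical point problem on symmetric matrices and estimate its degree $D(r,p)$, where $r$ and $p$ are the ranks of the dictionary and of the minimizer. We then prove that the generic Galois group is the full symmetric group whenever $0<p<r$. Hence a formula built from arithmetic, radicals and any number of spectral decompositions needs one of order at least $D(r,p)$. This order is $r(r+1)$ for $p=1$, and it is $2^{\Omega(r^{4/3})}$ when $p$ and $r-p$ are proportional to $r$. Finally, we extend the lower bound to every fixed dictionary, with $r$ reduced by the largest multiplicity of a singular value.

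**Keywords** Subspace segmentation · Low rank representation · Nuclear norm · Algebraic degree · Galois group

**Mathematics Subject Classification** 90C25 · 65K05 · 12F10 · 14Q20

## 1 Introduction

In subspace segmentation, the columns of a data matrix $X\in\mathbb R^{m\times n}$ are to be grouped according to the subspaces that contain them. Low-rank representation [14] does this by expressing $X$ in a dictionary $A\in\mathbb R^{m\times d}$, usually $X$ itself. For incomplete and noisy data, Liang, Bai and Lin [13] introduced the model

$$\text{(P1)}\qquad \min_{Z,E}\ \|Z\|_*+\lambda\|E\|_1\quad\text{s.t.}\quad\|P_\Omega(X-AZ-E)\|_F\le\delta ,$$

and applied the splitting scheme of [9] to it. Two of the three resulting subproblems have explicit solutions. The third is

$$\text{(P2)}\qquad \min_{Z\in\mathbb R^{d\times n}}\ \mu\|Z\|_*+\tfrac12\|AZ-B\|_F^2 ,$$

where $\mu>0$, and $B$ can be any $m\times n$ matrix as the multiplier varies. One singular value decomposition (SVD) followed by thresholding does not solve (P2). It is therefore linearized in [13], which is what makes that method inexact. The same problem is known in statistics as nuclear norm regression [17].

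The dictionary stays fixed during the iteration, so it can be preprocessed. One might then hope to solve (P2) exactly with several SVDs, or with a somewhat larger eigenvalue problem. The following definition covers all such attempts.

**Definition 1** (*Closed form*, cf. [3,5]) A matrix has a closed form of order $N$ over a field $\mathbb F$ if its entries lie in a field obtained from $\mathbb F$ in finitely many steps, each of which adjoins a radical of any index or a root of a polynomial of degree at most $N$.

This includes the output of any finite algorithm that uses arithmetic, comparisons, radicals, and eigendecompositions or SVDs of order at most $N$, with eigenvectors found by elimination.

The known formulas are of three kinds. Thresholding solves (P2) when the nonzero singular values of $A$ are equal [4]. The problem decouples when $A$ and $B$ satisfy a simultaneous diagonal condition, for instance $B=A$ [16]. For general $A$ there are formulas if the loss is replaced by the constraint $AZ=B$ [14], or the nuclear norm by the rank (see [16]).

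On the negative side, Bajaj [2] used Galois theory to exclude radical formulas in geometric optimization. Bannister et al. [3] obtained polynomially growing lower bounds on the root degrees needed in graph drawing. Kalra and Kocharovsky [11] recently found the symmetric group of degree 12 for a convex matrix problem of fixed size. Nie, Ranestad and Sturmfels [15] determined algebraic degrees of generic semidefinite programs, but (P2) is a highly structured program. Moreover, a large degree does not exclude a closed form. As Duff [5] points out, the truncated SVD itself has exponential degree.

In this paper we determine the Galois group of (P2) in all sizes. Let $r=\operatorname{rank}A\le n$, as is the case when $A=X$, and let the minimizer have rank $p$. If $p=r$, there is a closed form of order $r$. If $0<p<r$ and the data are generic, we prove that the group is the full symmetric group. The least order of a closed form is then exactly the algebraic degree $D(r,p)$. Using point–line incidences, we also show that this degree can grow faster than any exponential in $r$. Thus the rank-penalized problem needs order at most $r$, while its convex relaxation can need order $2^{\Omega(r^{4/3})}$.

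Section 2 collects notation and known facts. In Sect. 3 we reformulate (P2) and estimate its degree. The Galois group is computed in Sect. 4, and Sect. 5 draws the consequences for a given dictionary. Section 6 concludes.

## 2 Preliminaries

Let $\mathbb S$ be the space of complex symmetric $r\times r$ matrices, with the bilinear trace pairing. *Generic* means outside a proper algebraic subset. The symmetric and alternating groups are $\mathfrak S_D$ and $\mathfrak A_D$, and a *section* of a group is a quotient of a subgroup.

For a dominant, generically finite map of irreducible complex varieties, the monodromy group of a generic fiber equals the Galois group of the normal closure of the function field extension [8]. We also use that a nondegenerate critical point persists under small perturbations.

**Lemma 1** (cf. [5]) *Let the entries of $Z$ be algebraic over a field $\mathbb F$ of characteristic zero, and let $G$ be the Galois group of the normal closure of $\mathbb F(Z)$. If $\mathfrak A_D$ is a section of $G$ and $D\ge5$, then $Z$ has no closed form of order $N<D$.*

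*Proof* After adjoining roots of unity, the normal closure of the field in Definition 1 is reached by successively splitting binomials and polynomials of degree at most $N$. Its group has a subnormal series whose factors are abelian or subgroups of $\mathfrak S_N$, and $G$ is a quotient of this group. The simple group $\mathfrak A_D$ must be a section of one factor. Hence $D!/2\le N!$, so $D\le N$. □

**Lemma 2** [12, Theorem 3.3.1] *Under a dominant morphism from an irreducible variety to a projective space, the preimage of a generic line is irreducible.*

**Lemma 3** [7] *Let $J$ be real symmetric with eigenvalues $\lambda_1\le\dots\le\lambda_r$, and let $\theta_i\in[\lambda_i,\lambda_{i+\kappa}]$ for $i\le r-\kappa$. Then some real orthogonal conjugate of $J$ has the leading principal submatrix $\operatorname{diag}(\theta_1,\dots,\theta_{r-\kappa})$.*

## 3 The exact subproblem

We first turn (P2) into a critical point problem whose data enter linearly. We then count its solutions.

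### 3.1 Reformulation and optimality

Let $A=U_A\Sigma V_A^{\mathrm T}$ be the skinny SVD, with $\Sigma=\operatorname{diag}(\sigma_1,\dots,\sigma_r)$, and put

$$C=U_A^{\mathrm T}B,\qquad J=\mu^2\Sigma^{-2},\qquad K=CC^{\mathrm T}.$$

The substitution below comes from the variational form of the nuclear norm, see [1].

**Theorem 1** *Problem (P2) has a unique minimizer $Z^*$. If $Z^*$ has rank $p$, there is a positive definite $T$ with $\operatorname{rank}(T-I)=p$ and*

$$Z^*=V_A\Sigma^{-1}(I-T^{-1})C,\qquad (J-T^{-1}KT^{-1})(T-I)=0.\tag{1}$$

*Each rank $p\le r$ occurs on a nonempty open set of matrices $B$.*

*Proof* If $Z\ne V_AV_A^{\mathrm T}Z$, this projection lowers the nuclear norm without changing $AZ$. So we may write $Z=V_AZ'$ and minimize the strictly convex function $\mu\|Z'\|_*+\frac12\|\Sigma Z'-C\|_F^2$.

At the minimizer, $\Xi=\mu^{-1}\Sigma(C-\Sigma Z')$ lies in $\partial\|Z'\|_*$. With $G=(Z'Z'^{\mathrm T})^{1/2}$, this gives $Z'=G\Xi$ and $(I-\Xi\Xi^{\mathrm T})G=0$. Set $T=I+\mu^{-1}\Sigma G\Sigma$. The first identity becomes $C=T(C-\Sigma Z')$. Consequently

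$$Y:=J-T^{-1}KT^{-1}=\mu^2\Sigma^{-1}(I-\Xi\Xi^{\mathrm T})\Sigma^{-1},$$

and the second identity becomes $Y(T-I)=0$. This proves (1).

Finally, take $C$ diagonal, with $\sigma_iC_{ii}=2\mu$ for $i\le p$ and $\sigma_iC_{ii}=\mu/2$ otherwise. Then $T-I$ and $Y$ have ranks $p$ and $r-p$. The minimizer is continuous in $B$, so neither rank can drop nearby, and their sum is at most $r$. □

**Remark 1** If $p=r$, then (1) reads $TJT=K$. Hence $T=J^{-1/2}(J^{1/2}KJ^{1/2})^{1/2}J^{-1/2}$, which is a closed form of order $r$.

From now on $0<p<r$ and $q=r-p$. The variety

$$\mathcal M=\{T\in\mathbb S:\ \det T\ne0,\ \operatorname{rank}(T-I)=p\}$$

is smooth and irreducible. Its tangent space $\mathcal T_T$ consists of the $H\in\mathbb S$ that vanish as bilinear forms on $\ker(T-I)$. The annihilator of $\mathcal T_T$ is $\{Y\in\mathbb S:Y(T-I)=0\}$. So the matrix $T$ in (1) solves

$$\text{(P3)}\qquad\text{find the critical points of } f(T)=\operatorname{tr}(JT)+\operatorname{tr}(KT^{-1})\text{ on }\mathcal M .$$

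We study (P3) for arbitrary $J,K\in\mathbb S$. Its solutions form the fiber over $(J,K)$ of the map

$$\pi(T,W,Y)=(W+Y,\ TWT),\qquad \mathcal N=\{(T,W,Y)\in\mathcal M\times\mathbb S^2:\ Y(T-I)=0\}.$$

The domain $\mathcal N$ is a vector bundle over $\mathcal M$ of total dimension $r(r+1)=\dim\mathbb S^2$. The map $\pi$ is linear and injective on each fiber $\mathcal N_T$.

Choose some entries $x$ of $T$ as local coordinates on $\mathcal M$, and write $f=\ell'\cdot x+\ell''\cdot g(x)$, where $(\ell',\ell'')$ are the data. Then $\pi(x,\ell'')=(-\partial_x(\ell''\cdot g),\ell'')$. Hence the Jacobian of $\pi$ is the Hessian determinant of $f$ up to sign, and

$$(\operatorname{im}d\pi)^\perp=\{(H,-T^{-1}HT^{-1}):\ H\in\ker\operatorname{Hess}f\}.\tag{2}$$

### 3.2 The degree of (P3)

Let $\mathcal M^\circ\subset\mathcal M$ be the dense open set of complex orthogonal conjugates of the matrices

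$$T=T_0\oplus I_q,\qquad T_0=\operatorname{diag}(t_1,\dots,t_p),$$

with distinct $t_i\notin\{0,1\}$. Since (P3) is orthogonally invariant, we always compute at such a diagonal $T$. Indices $i,j$ are at most $p$, the index $b$ exceeds $p$, and $t_b=1$.

A tangent vector has the form $H=\begin{pmatrix}P&Q^{\mathrm T}\\Q&0\end{pmatrix}$. Its coordinates $H_e$ are indexed by the pairs $e=ij$ with $i\le j$, and $e=ib$. The corresponding curve in $\mathcal M$ has the second-order term $0\oplus Q(T_0-I)^{-1}Q^{\mathrm T}$. Writing $H_l$ for the columns of $H$, the second-order term of $f$ at $(T,W,Y)\in\mathcal N$ is therefore

$$h(H)=\sum_{l=1}^r\frac{H_l^{\mathrm T}WH_l}{t_l}+\sum_{i=1}^p\frac{H_i^{\mathrm T}YH_i}{t_i-1}.\tag{3}$$

With $w_l=W_{ll}$ and $y_b=Y_{bb}$, the diagonal entries of this quadratic form are

$$c_{ii}=\frac{w_i}{t_i},\qquad c_{ij}=\frac{w_i}{t_j}+\frac{w_j}{t_i}\ \ (i\ne j),\qquad c_{ib}=w_i+\frac{w_b}{t_i}+\frac{y_b}{t_i-1}.\tag{4}$$

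At a *diagonal point*, where $W$ and $Y$ are diagonal, we have $h=\sum_ec_eH_e^2$.

Let $D(r,p)$ be the number of solutions of (P3) for generic $(J,K)$. These solutions are nondegenerate and lie in $\mathcal M^\circ$. No instance has more than $D(r,p)$ nondegenerate solutions.

**Theorem 2** *The following hold.*

(a) $D(r,1)=r(r+1)$.

(b) $2^p\binom rp\le D(r,p)\le2^{r(r+1)}$.

(c) *If $p\ge k^3$ and $q\ge3k^3$ for an integer $k\ge1$, then $D(r,p)\ge2^{k^4-k^3}$.*

*In particular, $D(r,p)\ge6$.*

*Proof* (a) Write $T=I+(t-1)uu^{\mathrm T}$ with $u^{\mathrm T}u=1$, and put $x=1/t$. Up to a constant, $f=(t-1)u^{\mathrm T}(J-xK)u$. Stationarity in $u$ means that $u$ is an eigenvector of $J-xK$. We are thus led to the function $g=(1/x-1)\theta$ on the plane curve $\det(\theta I-J+xK)=0$.

For generic data this curve is smooth of degree $r$, and $g$ has $2r$ simple poles. Hence $dg$ has $r(r-3)+4r$ zeros. None lies over $x=1$. None has an isotropic eigenvector, because at such points $dx=0$ and $d\theta\neq0$. So the zeros correspond to the solutions of (P3), and they are simple because these are nondegenerate.

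(b) Take $J,K$ generic diagonal. Choose $p$ diagonal entries of $T$ equal to $\pm\sqrt{K_{ll}/J_{ll}}$ and the others equal to 1. These solutions are nondegenerate by (4). For the upper bound, the solutions are isolated zeros of the quadratic equations $TJT-Y=K$ and $Y(T-I)=0$ in $r(r+1)$ unknowns, so Bézout's inequality applies.

(c) If $(J,K)=(W+\varepsilon G,W)$, then

$$f(I+\varepsilon S)=\text{const}+\varepsilon^2\operatorname{tr}(WS^2+GS)+O(\varepsilon^3).$$

It suffices to find a function $\operatorname{tr}(WS^2+GS)$ with the required number of nondegenerate critical points on the symmetric matrices of rank $p$.

*The configuration.* We start from Elekes's grid [6]. It consists of the points $\{1,\dots,k\}\times\{1,\dots,2k^2\}$ and the $k^3$ lines with slope in $\{1,\dots,k\}$ and intercept in $\{1,\dots,k^2\}$, and it has $k^4$ incidences. Delete the points that lie on exactly one line. Then give each line one *private* point that lies on no other line. Finally add lines and points without incidences.

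We obtain $p$ lines $\beta=a_i\alpha+a_i'$ and $q$ points $(\alpha_b,\beta_b)$, and we may assume $\alpha_b>0$. The set $\mathcal I$ of incident pairs $ib$ has at least $k^4-k^3$ elements. Let $n_b$ be the number of lines through point $b$. For small $\eta\ne0$, set

$$s_i=\frac1{1+\eta a_i},\quad w_i=1+\eta a_i',\quad w_b=-1-\alpha_b-\eta\beta_b,\quad y_b=\alpha_b,\quad y_b'=\tfrac12(2+\alpha_b)\left(n_b-\tfrac12\right).$$

Then $\gamma_{ib}:=w_i+w_b+y_b/s_i=\eta(a_i\alpha_b+a_i'-\beta_b)$ vanishes exactly on $\mathcal I$. Let $S_1,W_1$ be the diagonal matrices with entries $s_i,w_i$, and let $W_2,Y_2,Y_2'$ be those with entries $w_b,y_b,y_b'$. With $W=W_1\oplus W_2$, consider

$$g_\tau(S)=\operatorname{tr}\big(W(S-S_1\oplus0)^2\big)+\operatorname{tr}\big((0\oplus(Y_2+\tau^2Y_2'))S\big).$$

*Rescaling.* Use the chart

$$S=\begin{pmatrix}S_1+\tau^2P&Q^{\mathrm T}\\Q&Q(S_1+\tau^2P)^{-1}Q^{\mathrm T}\end{pmatrix},\qquad Q=\tau VS_1+\tau^2Q',$$

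where $V$ is supported on $\mathcal I$ and $Q'$ on its complement. The function $\tau^{-4}g_\tau$ is analytic at $\tau=0$, where it equals

$$\sum\gamma_{ib}Q_{bi}'^2+\operatorname{tr}(W_1P^2)-\operatorname{tr}(V^{\mathrm T}Y_2VP)+\operatorname{tr}\big(W_2(VS_1V^{\mathrm T})^2\big)+\sum y_b's_iV_{bi}^2 .$$

This is a nondegenerate quadratic in $(P,Q')$. Eliminating these variables leaves

$$\sum_{i,j}\left[s_is_j(V^{\mathrm T}W_2V)_{ij}(V^{\mathrm T}V)_{ij}-\frac{(V^{\mathrm T}Y_2V)_{ij}^2}{2(w_i+w_j)}\right]+\sum y_b's_iV_{bi}^2 .$$

Two lines share at most one point, and $y_b=-s_i(w_i+w_b)$ on $\mathcal I$. In the variables $\xi_{ib}=(w_i-w_b)s_iV_{bi}^2$, the last expression is therefore

$$-\sum_b\sum_{i\ne j}\frac{\xi_{ib}\xi_{jb}}{2(w_i+w_j)}-\sum_i\frac{(\sum_b\xi_{ib})^2}{4w_i}+\sum_{ib\in\mathcal I}\frac{y_b'\xi_{ib}}{w_i-w_b}.\tag{5}$$

*Counting.* The coefficients of (5) are continuous at $\eta=0$. There its critical equations are

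$$R_b+L_i-\xi_{ib}=n_b-\tfrac12\quad(ib\in\mathcal I),\qquad R_b=\sum_i\xi_{ib},\quad L_i=\sum_b\xi_{ib}.$$

The equation at a private point gives $L_i=\frac12$. At any other incident point, $n_b\ge2$ and $\xi_{ib}=R_b+1-n_b$. Summing over $i$ yields $R_b=n_b$, so $\xi_{ib}=1$. The variable at a private point is then $\frac12$ minus an integer.

Thus the linear system has a unique solution, and none of its coordinates vanishes. The same holds for small $\eta\neq0$. Taking square roots gives $2^{|\mathcal I|}$ nondegenerate critical points $V$, and they persist for small $\tau$. □

## 4 Galois analysis

In this section we compute the monodromy group of $\pi$. We need four lemmas. The first three describe the singular Hessians, and the fourth produces a transposition. Let $\Phi_T(W,Y)$ denote the determinant of the form (3).

**Lemma 4** *For $T\in\mathcal M^\circ$, the polynomial $\Phi_T$ is irreducible on $\mathcal N_T$, and $h$ has corank one at its generic zero.*

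*Proof* At diagonal points $\Phi_T=\prod_ec_e$, a product of pairwise nonproportional linear forms. A factorization $\Phi_T=\Phi_1\Phi_2$ into homogeneous polynomials therefore divides the pairs $e$ into two classes. We show that $ij$ and $ib$ always lie in the same class, where $i=j$ is allowed.

No third form $c_e$ lies in the span of $c_{ij}$ and $c_{ib}$. Indeed, if $c_{ib}$ occurs in a combination, the coefficients of $w_b$ and $y_b$ have the ratio $(t_i-1):t_i$, which forces $e=ib$. Hence there is a diagonal point at which exactly these two forms vanish.

By (3), the lowest-order term of $\Phi_T$ at that point is a nonzero multiple of

$$c_{ij}c_{ib}-W_{jb}^2/t_i^2 .$$

This quadratic form has rank three, so it is irreducible. One of $\Phi_1,\Phi_2$ is thus nonzero at the point, and $ij$ and $ib$ both belong to the class of the other.

Since $q\ge1$, these relations connect all pairs, so one factor is constant. A diagonal point at which only one $c_e$ vanishes has corank one. □

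**Lemma 5** *For $T\in\mathcal M^\circ$, the union of the kernels of the forms $h$ of corank one is dense in $\mathcal T_T$.*

*Proof* Let $\mathcal K$ be the closure of this constructible set. Call $H$ *regular* if the linear map $(W,Y)\mapsto h(H,\cdot)$ is onto the dual of $\mathcal T_T$. By (3), this means that

$$HT^{-1}\tilde H+\tilde HT^{-1}H=0,\qquad Q(T_0-I)^{-1}\tilde Q^{\mathrm T}+\tilde Q(T_0-I)^{-1}Q^{\mathrm T}=0\tag{6}$$

has no nonzero solution $\tilde H\in\mathcal T_T$.

It suffices to find one regular $H\in\mathcal K$. Regularity is an open condition, so some form of corank one then has a regular kernel vector. By surjectivity, every nearby vector lies in the kernel of a nearby form, whose corank is still one.

We use the following observation. Suppose that a form with kernel $\mathcal K_0$ is perturbed analytically, with parameters $\varepsilon$ and $z\in\mathbb C^{\dim\mathcal K_0}$, so that its Schur complement on $\mathcal K_0$ is

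$$\varepsilon^a\big(R+\operatorname{diag}(z)+O(\varepsilon)\big),\tag{7}$$

where $R$ is symmetric tridiagonal with nonzero subdiagonal entries. Then $\mathcal K_0\subset\mathcal K$. Indeed, if $v\in\mathcal K_0$ has no zero coordinate, the implicit function theorem gives $z(\varepsilon)$ for which (7) annihilates $v$. The corank is one, since $R+\operatorname{diag}(z)$ has corank at most one. The kernel tends to $\mathbb Cv$ as $\varepsilon\to0$.

*Case $p\le q$.* Consider the pairs $ib$ that are edges of the path $1,\,p+1,\,2,\,p+2,\dots,p,\,2p$. Each $b$ meets at most two edges, and their forms (4) have independent $(w_b,y_b)$-parts. So the forms of the path are independent, and no $c_{ij}$ lies in their span. A further $c_{ib}$ in the span could involve only the edges at $b$, whose forms do not contain $w_i$.

Hence there is a diagonal point at which exactly the forms of the path vanish. Add $\varepsilon$ to every off-diagonal entry of $W$, and vary the diagonals of $W$ and $Y$ to order $\varepsilon$. This gives (7) with $a=1$. In particular, $\mathcal K$ contains the matrix $H$ with $P=0$ and $Q=(I_p\ \,0)^{\mathrm T}$.

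For this $H$, the first equation in (6) gives $\tilde P=0$ and $QT_0^{-1}\tilde Q^{\mathrm T}+\tilde QT_0^{-1}Q^{\mathrm T}=0$. So $\tilde Q=QE$ for a $p\times p$ matrix $E$, and

$$\frac{E_{ji}}{t_i}+\frac{E_{ij}}{t_j}=0,\qquad\frac{E_{ji}}{t_i-1}+\frac{E_{ij}}{t_j-1}=0 .$$

Since the $t_i$ are distinct, $E=0$. Thus $H$ is regular.

*Case $p>q$.* We use induction on $p$ and write $T=t_1\oplus T'$. Call a matrix *nonresonant* if no two of its eigenvalues, equal or not, sum to zero. Its Lyapunov operator is then injective.

For generic $H'\in\mathcal T_{T'}$, the matrix $H'T'^{-1}$ is nonresonant. To see this, pair each $b$ with its own index $i$. Using scalar blocks and blocks $\left(\begin{smallmatrix}*&*\\ *&0\end{smallmatrix}\right)$, one can make every eigenvalue equal to 1.

By Lemma 4 and the induction hypothesis, there is a form of corank one, given by $(W',Y')$, whose kernel vector $H'$ has this property. We may also assume that $M=W'/t_1+Y'/(t_1-1)$ is invertible, since this holds at a generic diagonal zero of one $c_{ib}$. Put

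$$W=\begin{pmatrix}\varepsilon^2w&\varepsilon v^{\mathrm T}\\ \varepsilon v&W'+\varepsilon^2W''\end{pmatrix},\qquad Y=0\oplus Y' .$$

For $\varepsilon=0$, the form $h$ is the sum of the smaller form and of $u^{\mathrm T}Mu$, where $u$ is the off-diagonal part of $H_1$. Its kernel is $\{x\oplus x'H'\}$. By (3), the Schur complement on this kernel is

$$\varepsilon^2\Big[\frac{wx^2}{t_1}+x'^2\operatorname{tr}(W''H'T'^{-1}H')-g^{\mathrm T}M^{-1}g\Big]+O(\varepsilon^3),\qquad g=\frac{xv}{t_1}+x'T'^{-1}H'v .$$

The diagonal of the bracket is freely adjusted by $w$ and $W''$. Its off-diagonal entry is nonzero for some $v$. Otherwise we would have $H'T'^{-1}M^{-1}+M^{-1}T'^{-1}H'=0$, contradicting nonresonance.

So (7) holds with $a=2$, and $H=x\oplus H'$ lies in $\mathcal K$. For generic $x$, the matrix $HT^{-1}$ is nonresonant. The first equation in (6) then shows that $H$ is regular. □

**Lemma 6** *Let $(T,H)$ be generic in the tangent bundle of $\mathcal M$. If $\tilde T\in\mathcal M$, $H\in\mathcal T_{\tilde T}$ and $\tilde T^{-1}H\tilde T^{-1}=T^{-1}HT^{-1}$, then $\tilde T=T$.*

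*Proof* Tangent vectors at $T$ have the form $UG^{\mathrm T}+GU^{\mathrm T}$, where the columns of $U$ are a basis of the range of $T-I$. If $r>2p$, a generic $H$ has rank $2p$, and the standard bilinear form is nondegenerate on its range. This range must contain the ranges of both $T-I$ and $\tilde T-I$. Restricting to it, we may assume $r\le2p$.

Suppose that $(T^{-1}H)^2$ has distinct nonzero eigenvalues. Since $\tilde T^{-1}H$ is a square root of this matrix, $\tilde T=T(I-2\Pi)$ for a spectral projection $\Pi$ of $T^{-1}H$. We must show that $\operatorname{rank}(T(I-2\Pi)-I)>p$ for all $\Pi\ne0$.

These conditions are open, so one example is enough. By applying a congruence, we may replace the matrix $I$ in the definition of $\mathcal M$ by any invertible $L\in\mathbb S$.

Take $T=I$, and let $H$ be diagonal with distinct nonzero squares. Since $q\le r/2$, there is a $q$-dimensional $H$-isotropic subspace $\mathcal E$ that contains a vector without zero coordinates. Let $L=I-S$, where $S\in\mathbb S$ is generic subject to $S\mathcal E=0$. Each $\Pi$ is now a coordinate projection.

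Suppose that $\operatorname{rank}(S-2\Pi)\le p$. In a basis ending with a basis of $\mathcal E$, write the forms $S$ and $2\Pi$ as $S_1\oplus0$ and $(F_{uv})_{u,v=1,2}$. Then

$$F_{22}+F_{21}(S_1-F_{11})^{-1}F_{21}^{\mathrm T}=0$$

for generic $S_1$. This forces $F_{22}=0$ and $F_{21}=0$. Hence $\Pi\mathcal E=0$, and so $\Pi=0$. □

Let $\mathcal R\subset\mathcal N$ be the set where $T\in\mathcal M^\circ$ and $\Phi_T=0$. By Lemma 4 it is an irreducible hypersurface. Let $\Delta$ be the closure of $\pi(\mathcal R)$.

**Lemma 7** *The set $\Delta$ is a hypersurface, and the local monodromy around its generic point is a transposition.*

*Proof* For the first assertion, we find a point of $\mathcal R$ that is isolated in its fiber. Take a diagonal point at which only $c_{1r}$ vanishes, with $J_{11},J_{rr}$ distinct and nonzero. The critical equations for the coordinates other than $T_{1r}$ define a curve germ parametrized by $T_{1r}$.

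Conjugation by a diagonal sign matrix whose first and last entries agree preserves this germ and its parameter, so it fixes the germ pointwise. Nearby solutions are therefore diagonal apart from one $2\times2$ block, which solves (P3) with $(r,p)=(2,1)$.

This small problem has finitely many solutions $I+(t-1)uu^{\mathrm T}$. Either $u$ is a coordinate vector and $t^2=K_{ll}/J_{ll}$, or $J-K/t$ is scalar. In the second case $t$ is determined, and $u^{\mathrm T}(J-K/t^2)u=0$ with $J-K/t^2\neq0$. Hence the point is isolated, and $\Delta$ is a hypersurface.

By Lemma 4, the Jacobian vanishes simply along $\mathcal R$, so the ramification index there is two. Take a generic point of $\mathcal R$, with matrix $T$ and kernel vector $H$. By Lemma 5 the pair $(T,H)$ is generic. By (2), the conormal of $\Delta$ at the image point is spanned by

$$\nu=(H,-T^{-1}HT^{-1}).$$

It remains to show that no other branch $\tilde T$ of solutions is ramified there. Choose local coordinates $(s,z)$ with $\Delta=\{s=0\}$, and expand $(\tilde T,\tilde T^{-1})$ in fractional powers of $s$. There are three cases.

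*The expansion has a pole.* Since $\tilde T$ is critical, the form

$$\operatorname{tr}(\tilde T\,dJ)+\operatorname{tr}(\tilde T^{-1}dK)=\alpha\,ds+\beta\cdot dz$$

is the differential of the critical value. Hence $\partial_s\beta=\partial_z\alpha$, and the most negative exponent occurs only in $\alpha$. The leading coefficient of $(\tilde T,\tilde T^{-1})$ is thus a nonzero multiple of $\nu$. Now $\tilde T\tilde T^{-1}=I$ gives $HT^{-1}H=0$, which is false for generic $H$. So this case does not occur.

*The limit is finite and $\operatorname{rank}(\tilde T-I)<p$.* The limits of the triples $(\tilde T,W,Y)$ fill a divisor in the closure $\overline{\mathcal N}$. The triples with $Y(\tilde T-I)=0$ and ranks $p-k$ and $q-k'$ form an irreducible set of dimension $r(r+1)-\binom{k+k'+1}2$. So the divisor is the one with $k=1$ and $k'=0$. It lies in the smooth open subset of $\overline{\mathcal N}$ where $\operatorname{rank}Y=q$.

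We check that $d\pi$ is injective at a generic diagonal point of this divisor, where $t_p=1$. A kernel vector satisfies $\dot W=-\dot Y$, $\dot Y_{ij}=0$, and

$$(w_ut_u+w_vt_v)\dot T_{uv}=t_ut_v\dot Y_{uv},\qquad y_b\dot T_{bv}+(t_v-1)\dot Y_{bv}=0$$

for all $u,v$. The entries in the two diagonal blocks vanish at once. For the pair $ib$, the system has determinant $(t_i-1)(w_it_i+w_b)+t_iy_b\neq0$. Hence such a branch is unramified.

*The limit lies in $\mathcal M$.* If the branch is ramified, $d\pi$ is singular at the limit point. Its image contains the tangent hyperplane of $\Delta$ and therefore equals it. By (2) and Lemma 6, the limit of $\tilde T$ is $T$. Since $\pi$ is injective on $\mathcal N_T$, the limit point is the chosen point of $\mathcal R$.

The local monodromy thus has a single nontrivial cycle, of length two. □

The usual next step would be to prove double transitivity [8]. We use instead the linear fibers of $\mathcal N$, together with the classical principle that an algebraic function which is single-valued near a projective line is rational (cf. [10]).

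**Theorem 3** *For $0<p<r$, the Galois group of (P3) over $\mathbb C(J,K)$ is $\mathfrak S_{D(r,p)}$.*

*Proof* Scaling $(J,K)$ does not change the solutions. We may therefore regard $\pi$ as a morphism from the projectivized bundle $\mathbb P\mathcal N$ to $\mathbb P=\mathbb P(\mathbb S^2)$. Its monodromy group is transitive, since $\mathcal N$ is irreducible.

The transpositions in this group generate a normal subgroup, whose orbits form a system of blocks. A transitive group generated by transpositions is the full symmetric group. So it suffices to prove that there is only one block.

Let $\pi':\mathcal N'\to\mathbb P$ be the finite normal cover given by the action on the blocks. Since $\mathbb P\mathcal N$ is smooth, $\pi=\pi'\circ\varphi$ for a morphism $\varphi$. We establish two claims.

1. There is a line $\ell$ in a fiber $\mathbb P\mathcal N_T$ such that $\pi'$ is a local isomorphism at every point of $\varphi(\ell)$.
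2. The degree of $\pi'$ is one.

Let $\mathcal B$ be the closed set of points $y$ for which $\pi'$ is not a local isomorphism at $\varphi(y)$. If $d\pi$ is invertible at $y$, then $\varphi$ provides a local section of $\pi'$. A normal variety is locally analytically irreducible, so this section fills a neighborhood of $\varphi(y)$, and $y\notin\mathcal B$.

By Lemma 7, the local monodromy around $\Delta$ fixes every block. Hence a generic point of $\mathcal R$ is not in $\mathcal B$ either. For generic $T$, the set $\mathcal B\cap\mathbb P\mathcal N_T$ is therefore a proper closed subset of the irreducible hypersurface $\Phi_T=0$. It has codimension at least two, and a generic line $\ell$ avoids it. This proves the first claim.

The map $\pi$ sends $\ell$ isomorphically onto a line. So $\pi'$ is injective on the compact set $\varphi(\ell)$ and is a local isomorphism along it. It thus maps a neighborhood of $\varphi(\ell)$ isomorphically onto a neighborhood of $\pi(\ell)$.

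The latter neighborhood contains a generic line $\ell'$, and $\pi'^{-1}(\ell')$ then has a component of degree one over $\ell'$. By Lemma 2 there is no other component. This proves the second claim and the theorem. □

## 5 Closed forms for a given dictionary

We now return to (P2), with $A$ fixed of rank $r\le n$. Let $\mathbb F_0\subset\mathbb R$ be any countable field containing $\mu$ and the entries of $U_A,\Sigma,V_A$. It may also contain the output of any preprocessing of $A$.

We assume that the entries of $B$ are algebraically independent over $\mathbb F_0$, which holds for almost every $B$, and we put $\mathbb F=\mathbb F_0(B)$. Then $C$ has full row rank, so $\mathbb F(Z^*)=\mathbb F(T)$ by (1).

Let $G_J$ be the monodromy group of (P3) when only $K$ varies. Over the invertible matrices $K$, the complexified map $B\mapsto K$ is a fiber bundle. Its fiber is the product of a complex Stiefel variety and an affine space, and has at most two components. The monodromy group $G_J'$ obtained by varying $B$ therefore has index at most two in $G_J$. It is contained in the Galois group of (P3) over $\mathbb F$.

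### 5.1 Generic dictionaries

**Theorem 4** *For each $r\ge2$ there is a nonzero polynomial $\Psi_r$ with the following property. If $\Psi_r(\sigma_1,\dots,\sigma_r)\ne0$ and $Z^*$ has rank $0<p<r$, then $\mathbb F(Z^*)$ has degree $D=D(r,p)$ over $\mathbb F$, and its normal closure has Galois group $\mathfrak S_D$. Moreover, $Z^*$ has a closed form of order $N$ over $\mathbb F$ if and only if $N\ge D$.*

*Proof* Remove from $\mathbb S^2$ a hypersurface outside which $\pi$ is a covering. Over generic $J$, the projection of the complement to the first factor is a locally trivial fibration with connected fibers. So $G_J$ is a normal subgroup of the group $\mathfrak S_D$ of Theorem 3.

The conormal $\nu$ has a nonzero $K$-component. For generic $J$, the transposition of Lemma 7 is therefore realized by a small loop with $J$ fixed. Hence $G_J=\mathfrak S_D$.

By (4), the matrix $K=TWT$ is invertible at a generic point of $\Delta$. The small loop thus lifts to the space of matrices $B$, and $G_J'=\mathfrak S_D$ as well.

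These properties of $J$ are invariant under orthogonal conjugation and scaling. They consequently hold for all diagonal $J$ outside the zero set of a nonzero homogeneous polynomial, which yields $\Psi_r$.

Since $D\ge6$, Lemma 1 shows that $N\ge D$ is necessary. It is also sufficient, because $\mathbb F(Z^*)$ is generated by one element of degree $D$. □

Already for $r=2$ and $p=1$ the group is $\mathfrak S_6$, so there is no formula in radicals. The synthetic data in [13] have ambient dimension 150 and total rank 20. For $r=150$ and $p=20$, Theorem 2(b) gives $D>10^{30}$.

### 5.2 Arbitrary dictionaries

**Theorem 5** *Let $A$ be any dictionary of rank $r\le n$, and let $\kappa$ be the largest multiplicity of a nonzero singular value of $A$. If $Z^*$ has rank $0<p<r-\kappa$, then it has no closed form of order less than $D(r-\kappa,p)$ over $\mathbb F$.*

*Proof* Put $r'=r-\kappa$ and $D'=D(r',p)$. All the intervals in Lemma 3 have positive length. After an orthogonal conjugation in (P3), we may therefore assume that the leading $r'\times r'$ block $J'$ of $J$ satisfies $G_{J'}=\mathfrak S_{D'}$.

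Substitute $K=K_1+\varepsilon^{-2}(0\oplus I_\kappa)$, where $K_1$ is a symmetric matrix of indeterminates with leading block $K'$. Near the matrices $T'\oplus I_\kappa$, the variety $\mathcal M$ is parametrized by

$$T^{-1}-I=\begin{pmatrix}S&\varepsilon SL^{\mathrm T}\\ \varepsilon LS&\varepsilon^2LSL^{\mathrm T}\end{pmatrix},\qquad S=T'^{-1}-I,$$

where $L$ is a linear map from the range of $S$ to $\mathbb C^\kappa$. In these coordinates,

$$f=\text{const}+\operatorname{tr}(J'T')+\operatorname{tr}(K'T'^{-1})+\operatorname{tr}(LSL^{\mathrm T})+O(\varepsilon).$$

The quadratic form in $L$ is nondegenerate. Hence each of the $D'$ solutions of the smaller problem, together with $L=0$, extends uniquely to a power series solution in $\varepsilon$. The coefficients lie in the splitting field of the smaller problem over $\mathbb C(K_1)$.

The Galois group of (P3) over $\mathbb C(K_1)((\varepsilon))$ is a subgroup of $G_J$, and it permutes these $D'$ solutions as $\mathfrak S_{D'}$. So $\mathfrak A_{D'}$ is a section of $G_J$.

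The group $G_J$ is transitive, because the pairs $(T,Y)$ form an irreducible variety. Its subgroup $G_J'$ has index at most two. It thus has at most two orbits, and it induces isomorphic groups on them. The simple group $\mathfrak A_{D'}$ is therefore a section of the group induced on each orbit, including the orbit of the matrix $T$ in (1). Lemma 1 completes the proof. □

In particular, every dictionary with distinct singular values needs order $2^{\Omega(r^{4/3})}$ for almost every $B$ in a nonempty open set. The same holds whenever $\kappa\le(1-c)r$ for a fixed $c>0$.

## 6 Conclusion

We have determined what an exact version of the splitting step in [13] would require. For generic data, unless the minimizer is zero or has the same rank as the dictionary, its Galois group is the full symmetric group. No sequence of eigenvalue problems smaller than the algebraic degree can then produce it, and this degree can grow superexponentially. The lower bound survives arbitrary preprocessing of the dictionary. It concerns exact formulas only and does not limit the speed of approximation.

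Two questions remain open. The largest value of $\log D(r,p)$ has order between $r^{4/3}$ and $r^2$, and we have not determined it. Also, Theorem 5 gives little when almost all singular values of the dictionary coincide.
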